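\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{Globally maximizing the sum of two generalized Rayleigh quotients in nearly matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known global algorithms for maximizing the sum of two generalized Rayleigh quotients (SRQ) in $n$ variables either cost a power of $1/\epsilon$ or rely on general methods of real algebraic geometry. We first show that, after a small perturbation, all null vectors of a two-parameter matrix pencil of order $n$ lie near about $d^2$ subspaces of dimension about $n/d$, and that these subspaces are cheap to compute. We then branch on the subspaces. The resulting deterministic algorithm finds an $\epsilon$-approximate global solution of (SRQ) in $O(\log(R/\epsilon))$ iterations and $n^{\omega}\log^{O(1)}(nR/\epsilon)$ bit operations in total. Here $R$ bounds the norms of the data and of the inverses of the two denominator matrices, and $\omega$ is any constant above the exponent of matrix multiplication. Up to logarithmic factors, this is the cost of one dense symmetric eigenvalue problem.

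\medskip
\noindent\textbf{Keywords:} fractional programming, Rayleigh quotient, global optimization, matrix pencil, bit complexity.

\noindent\textbf{Mathematics Subject Classification:} 90C32, 90C26, 90C60, 65F15.
\end{abstract}

\section{Introduction}

Let $\cA=(B,W,D,V)$ consist of real symmetric matrices of order $n$, with $W$ and $V$ positive definite. We study the problem
\[
{\rm(SRQ)}\qquad v(\cA)=\max_{x\ne0}\ f_{\cA}(x),\qquad
f_{\cA}(x)=\frac{x^TBx}{x^TWx}+\frac{x^TDx}{x^TVx}.
\]
It arises in sparse Fisher discriminant analysis and MIMO downlink design \cite{Z13}, and in backward error analysis \cite{LPSB}. For $B=0$ it is an eigenvalue problem. In general it can have local non-global maximizers. The trust-region, self-consistent-field and homotopy methods of \cite{Z13,Z14,FV} have no unconditional guarantee of global optimality.

Global methods began with Nguyen, Sheu and Xia \cite{NSX}. For $V=I$, they reduced (SRQ) to
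\[
({\rm P}_1)\qquad \max_{\mu\in[\underline\mu,\bar\mu]}\ q(\mu)=\mu+\max\{x^TDx:\ \|x\|=1,\ x^T(B-\mu W)x\ge0\},
\]
where $\underline\mu$ and $\bar\mu$ are the extreme eigenvalues of the pencil $(B,W)$. Each value of $q$ costs a semidefinite program. Wang, Wang and Xia \cite[Theorem 3]{WWX} bounded the number of iterations of a saw-tooth branch-and-bound method for $({\rm P}_1)$ by $\lceil(\bar\mu-\underline\mu)/\epsilon\rceil$, where $\epsilon$ is the additive error. A fully polynomial approximation scheme appears in \cite{XWW}. Later, Wang and Xia \cite{WX} gave a global algorithm that runs in linear time for fixed accuracy. All these bounds contain a power of $1/\epsilon$.

Polynomial solvability is also known, see \cite[Section 5]{X}. Indeed, (SRQ) is a quadratic program with a fixed number of quadratic constraints, so Bienstock's algorithm \cite{Bi}, built on \cite{Ba,GP}, applies. Its cost is polynomial in the input size and $\log(1/\epsilon)$, with an unspecified power of $n$. Direct methods for related two-parameter problems \cite{SNTI,Pl} solve eigenvalue problems of order $\Theta(n^2)$, which takes $O(n^6)$ operations with classical linear algebra.

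In this paper, we obtain logarithmic dependence on the accuracy together with the dependence on $n$ of a single eigenvalue problem. Call $\cA$ \emph{$R$-bounded} if
\[
\|B\|\le R,\qquad \|D\|\le R,\qquad R^{-1}I\preceq W\preceq RI,\qquad R^{-1}I\preceq V\preceq RI .
\]
Theorem~\ref{thm:main} shows that, for every such instance, a vector $x$ with $f_\cA(x)\ge v(\cA)-\epsilon$ can be found deterministically in
\begin{equation}\label{eq:cost}
n^{\omega}\log^{O(1)}(nR/\epsilon)
\end{equation}
bit operations. Here $\omega$ is any fixed rational number above the exponent of matrix multiplication, so $\omega>2$. Classical linear algebra gives $\omega=3$. One may take $\omega=2.38$ by \cite{CW}, and any $\omega>9/4$ according to the preprint \cite{OA}. No genericity or spectral gap is assumed.

The algorithm branches on subspaces of $\R^n$ instead of intervals of $\mu$. Up to logarithmic factors, it replaces an instance of order $n$ by $d^2$ instances of order $n/d$. Since $\omega>2$, the total work decreases from one level of the recursion to the next.

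Several ingredients come from elsewhere. Restriction to subspaces is a standard practical tool in eigenvalue optimization \cite{KMMM}. The count ``$d^2$ pieces of size $n/d$'' is modelled on cuttings of line arrangements \cite{CF}. We find the subspaces by rescaling an inner product, in the spirit of Forster's transform \cite{Fo} and the rescaled perceptron \cite{DV}. As in operator scaling \cite{Gu,GGOW}, we bound the number of rescalings by a determinant and an integrality argument. To our knowledge, the covering result (Theorem~\ref{thm:cover}) and the bound \eqref{eq:cost} are new.

Section 2 collects the known tools and relates (SRQ) to null vectors of a pencil. Section 3 covers these null vectors by subspaces. Section 4 presents the global algorithm and its worst-case complexity. Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\otimes$ for the Kronecker product. Logarithms are to base $2$. A number \emph{has $b$ bits} if it is a multiple of $2^{-b}$ of absolute value at most $2^b$. A unit vector is \emph{$\delta$-covered} by a matrix $U$ if it is within distance $\delta$ of the range of $U$. For $U$ of full column rank, put $\cA_U=(U^TBU,U^TWU,U^TDU,U^TVU)$. Then $f_{\cA_U}(y)=f_\cA(Uy)$.

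\section{Preliminaries}

We use three known algorithms. All are deterministic.

\begin{fact}[\cite{DDH,Sc,So}]\label{f:la}
Let $A$ be real symmetric of order $k\le2^b$, with $b$-bit entries. Each of the following can be computed in $k^\omega b^{O(1)}$ bit operations.
\begin{itemize}
\item[(a)] A symmetric matrix within $2^{-b}$ of $A^{-1}$, provided $A\succeq2^{-b}I$.
\item[(b)] A symmetric tridiagonal matrix $T$ and a matrix $X$ such that $\|Y^TAY-T\|\le2^{-b}$ and $\|X-Y\|\le2^{-b}$ for some orthogonal matrix $Y$.
\end{itemize}
\end{fact}

Part (a) is the fast inversion analysed in \cite{DDH}. Part (b) is Sch\"onhage's reduction \cite{Sc}, whose stability was proved by Sobczyk \cite{So}. For $\omega=3$, Cholesky factorization and Householder tridiagonalization suffice.

\begin{fact}[cylindrical decomposition, {\cite[Chapter 11]{BPR}}]\label{f:plane}
Given finitely many strict polynomial inequalities in two variables with rational coefficients, one can find a rational solution or decide that no real solution exists. The time is polynomial in the number of inequalities, their degrees and the bit length of the coefficients.
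\end{fact}

\begin{fact}[{\cite[Theorem 1.3]{Bi}}, with the feasibility test of \cite{Ba,GP}]\label{f:cdt}
Consider a feasible quadratic maximization problem with rational data and a fixed number of quadratic inequality constraints, one of them strictly convex. For $0<\xi<1$, one can find a point that violates each constraint by at most $\xi$ and whose objective value is at least the optimal value minus $\xi$. The time is polynomial in the input size and $\log(1/\xi)$.
\end{fact}

Fact~\ref{f:cdt} gives the known polynomial solvability of (SRQ). We shall apply it only to instances of polylogarithmic order. From now on, $R\ge2$ is an integer.

\begin{lem}\label{lem:base}
For a rational $R$-bounded instance and $0<\sigma<1$, an integer vector $x\neq 0$ with $f_\cA(x)\ge v(\cA)-\sigma$ can be found in time polynomial in the input size and $\log(R/\sigma)$.
\end{lem}

\begin{proof}
The value $v(\cA)$ is the maximum of $\mu+x^TDx$ over $(x,\mu,w)$ subject to
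\[
x^TVx=1,\qquad x^TWx=w,\qquad x^TBx=\mu w,\qquad \|x\|^2+\mu^2+w^2\le3R^4,
\]
where the last constraint is implied by the others. Apply Fact~\ref{f:cdt} with $\xi=\sigma/(8R^4)$. The returned point satisfies $x^TWx\ge1/(2R^2)$, $|\mu|\le2R^2$ and $|x^TBx-\mu x^TWx|\le3R^2\xi$. So the two quotients differ from $\mu$ and $x^TDx$ by at most $6R^4\xi$ and $R^2\xi$, respectively. Hence $f_\cA(x)\ge v(\cA)-8R^4\xi$. Finally, clear the denominators of $x$.
\end{proof}

\begin{lem}\label{lem:pert}
Let $\cA$ and $\cA'$ be $R$-bounded, with corresponding matrices differing by at most $\delta$ in norm. For unit vectors $x$ and $x'$,
\[
|f_\cA(x)-f_{\cA'}(x')|\le4R^3\bigl(\delta+2R\|x-x'\|\bigr).
\]
\end{lem}

\begin{proof}
Each of the four quadratic forms changes by at most $\Delta=\delta+2R\|x-x'\|$. So each quotient changes by at most $(R+R^3)\Delta\le2R^3\Delta$.
\end{proof}

The next lemma is a Lagrange multiplier argument. It involves the matrix of the dual problem used in \cite{NSX,WWX}.

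\begin{lem}\label{lem:null}
If $v(\cA)\ge0$, then there are a unit vector $x$ and a point $(\mu,\eta)\in\R^2$ such that
\[
f_\cA(x)\ge0\qquad\text{and}\qquad \bigl(D+\mu V+\eta(B-\mu W)\bigr)x=0 .
\]
\end{lem}

\begin{proof}
Let $x$ maximize $\psi(x)=x^TDx/x^TVx$ over the nonempty compact set $\{\|x\|=1,\ f_\cA(x)\ge0\}$. By homogeneity, $x$ maximizes $\psi$ over all nonzero vectors with $f_\cA\ge0$. Put $\mu=-\psi(x)$, $a=(D+\mu V)x$ and $b=(B-\mu W)x$. The gradient of $\psi$ at $x$ is a positive multiple of $a$.

If $f_\cA(x)>0$, then $x$ is an unconstrained local maximizer of $\psi$. So $a=0$, and we take $\eta=0$.

If $f_\cA(x)=0$, then $x^TBx/x^TWx=\mu$, and the gradient of this quotient is a positive multiple of $b$. Suppose that $a$ is not a multiple of $b$. Then some $u$ has $u^Tb=0$ and $u^Ta>0$. Both $\psi$ and $f_\cA$ have positive derivative along $u$, contradicting the choice of $x$. Hence $a=-\eta b$ for some $\eta$.
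\end{proof}

\section{Subspace covers}

In this section, we cover the null vectors of a pencil
\[
M(z)=A_{00}+\mu A_{10}+\eta A_{01}+\mu\eta A_{11},\qquad z=(\mu,\eta)\in\R^2,
\]
of order $n$ by a few small subspaces. Some hypothesis is needed to exclude pencils such as $M=0$. We use one that can always be arranged by scaling and rounding.

Fix positive integers $d$ and $\ell$, put $t=d\ell$, and let $p>t$ be a prime. Let $\tau_i\in\{0,\dots,t\}$ be the residue of $i$ modulo $t+1$. We call $M$ \emph{admissible} if its coefficient matrices are integral and, coefficient by coefficient,
\begin{equation}\label{eq:adm}
M(\mu,\eta)\equiv\diag\bigl((\mu-\tau_i)(\eta-\tau_i)\bigr)_{i=1}^n\pmod p .
\end{equation}

\subsection{A determinant potential}

Let $\phi_d(z)=(\mu^i\eta^j)_{0\le i,j\le d}$. The vectors $\phi_d$ and $\phi_t$ have $m=(d+1)^2$ and $\bar m=(t+1)^2$ entries. We have $\phi_d(z)^{\otimes\ell}=J\phi_t(z)$ for the following $0$--$1$ matrix $J$. Its rows are indexed by tuples $(\alpha_1,\dots,\alpha_\ell)$ of elements of $\{0,\dots,d\}^2$, its columns are indexed by $\kappa\in\{0,\dots,t\}^2$, and an entry is $1$ exactly when $\alpha_1+\dots+\alpha_\ell=\kappa$.

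For a symmetric matrix $G$ of order $m$, define $G^{[\ell]}=J^TG^{\otimes\ell}J$. Then
\begin{equation}\label{eq:power}
\phi_t(z)^TG^{[\ell]}\phi_t(z')=\bigl(\phi_d(z)^TG\phi_d(z')\bigr)^\ell .
\end{equation}
Thus $G^{[\ell]}$ can be computed by raising a polynomial in four variables to the power $\ell$, without forming $J$. Expanding the Kronecker power gives
\begin{equation}\label{eq:super}
G_1^{[\ell]}+G_2^{[\ell]}\preceq(G_1+G_2)^{[\ell]}\qquad\text{for }G_1,G_2\succeq0 .
\end{equation}
For $\alpha=(i,j)$, write $\binom d\alpha=\binom di\binom dj$, and put $G_0=\diag\bigl(\binom d\alpha\bigr)$. Vandermonde's identity gives $G_0^{[\ell]}=\diag\bigl(\binom t\kappa\bigr)$. In particular, $I\preceq G_0^{[\ell]}\preceq4^tI$.

The following inequality is an explicit case of the semistability of homogeneous varieties, for which see Kempf \cite{Ke}. We prove it directly.

\begin{lem}\label{lem:det}
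If $0\prec G\preceq G_0$, then $\det G^{[\ell]}\ge(\det G/\det G_0)^{\ell^3}$.
\end{lem}

\begin{proof}
Put $E=G_0^{-1/2}GG_0^{-1/2}$ and $Z=(G_0^{1/2})^{\otimes\ell}J(G_0^{[\ell]})^{-1/2}$. The columns of $Z$ are orthonormal. By concavity, $\log(u^TAu)\ge u^T(\log A)u$ for $A\succ0$ and $\|u\|=1$. Take $A=E^{\otimes\ell}$, and let $u$ run over the images under $Z$ of an orthonormal eigenbasis of $Z^TAZ$. Summing yields
\begin{equation}\label{eq:jensen}
\log\frac{\det G^{[\ell]}}{\det G_0^{[\ell]}}=\log\det(Z^TE^{\otimes\ell}Z)
\ge\sum_{k=1}^\ell\tr\Bigl(Z^T\bigl(I^{\otimes(k-1)}\otimes\log E\otimes I^{\otimes(\ell-k)}\bigr)Z\Bigr).
\end{equation}
Two tuples with the same sum cannot differ in exactly one position. So only the diagonal of $\log E$ contributes to the right side. In the $k$-th term, the coefficient of $(\log E)_{\alpha\alpha}$ is the sum of the squared entries of $Z$ in the rows with $\alpha_k=\alpha$. It equals
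\[
\sum_\kappa\binom d\alpha\binom{t-d}{\kappa-\alpha}\Big/\binom t\kappa .
\]
This is a product of two one-dimensional sums. Since $\binom ts^{-1}=(t+1)\int_0^1\theta^s(1-\theta)^{t-s}\,{\rm d}\theta$, each has the form
\[
\sum_s\binom di\binom{t-d}{s-i}\Big/\binom ts=(t+1)\binom di\int_0^1\theta^i(1-\theta)^{d-i}\,{\rm d}\theta=\frac{t+1}{d+1}.
\]
So the right side of \eqref{eq:jensen} is $\ell(\bar m/m)\log\det E$. The claim follows from $\bar m/m\le\ell^2$, $\det E\le1$ and $\det G_0^{[\ell]}\ge1$.
\end{proof}

Write $w\in\R^n\otimes\R^{\bar m}$ as a family $(w_{ij})_{0\le i,j\le t}$ of vectors in $\R^n$. Define a Macaulay-type matrix $\cM$ by
\[
(\cM w)_{ij}=A_{00}w_{ij}+A_{10}w_{i+1,j}+A_{01}w_{i,j+1}+A_{11}w_{i+1,j+1},\qquad 0\le i,j<t .
\]
It satisfies the polynomial identity
\begin{equation}\label{eq:mac}
\cM\bigl(x\otimes\phi_t(z)\bigr)=\bigl(M(z)x\bigr)\otimes\phi_{t-1}(z).
\end{equation}
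Our potential is the determinant of
\[
Q(G)=\cM^T\cM+I_n\otimes G^{[\ell]} .
\]
Dropping the first term gives $\det Q(G)\ge(\det G^{[\ell]})^n$. The key point is that, for an admissible pencil, the exponent $n$ can be replaced by
\[
r=2\left\lceil\frac n{t+1}\right\rceil .
\]

\begin{lem}\label{lem:lower}
Let $M$ be admissible and put $c=4^t(t+1)^3$. If $0\prec G\preceq G_0$, then
\[
\det Q(G)\ge c^{-r\bar m}\,(\det G/\det G_0)^{r\ell^3}.
\]
\end{lem}

\begin{proof}
Split $\{1,\dots,n\}$ into $r/2$ blocks of at most $t+1$ consecutive indices. Let $\Phi$ be the $r\times n$ matrix that maps $x$ to the sums $\sum x_i$ and $\sum\tau_ix_i$ over each block. Then $\|\Phi\|^2\le(t+1)^3$. We claim that the integer matrix
\[
F=\begin{pmatrix}\cM\\ \Phi\otimes I_{\bar m}\end{pmatrix}
\]
has full column rank. It suffices to prove this over the field $\mathbb F_p$.

Suppose that $Fw=0$ over $\mathbb F_p$. Since $p>t$, the vectors $\phi_t(a,b)$ with $0\le a,b\le t$ form a basis: their matrix is a Kronecker product of two invertible Vandermonde matrices. Write $w=\sum_{a,b}x^{ab}\otimes\phi_t(a,b)$. By \eqref{eq:adm} and \eqref{eq:mac}, for every $i$,
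\[
\sum_{a\ne\tau_i,\ b\ne\tau_i}(a-\tau_i)(b-\tau_i)\,x^{ab}_i\,\phi_{t-1}(a,b)=0 .
\]
The $t^2$ vectors $\phi_{t-1}(a,b)$ in this sum are independent for the same reason. So $x_i^{ab}=0$ unless $\tau_i\in\{a,b\}$. The numbers $\tau_i$ are distinct within a block, so $x^{ab}$ has at most two nonzero entries in each block. The lower part of $F$ gives $\Phi x^{ab}=0$. Any two columns $(1,\tau_i)^T$ in a block are independent, and hence $x^{ab}=0$. This proves the claim. By integrality, $\det(F^TF)\ge1$.

Put $\Gamma=G^{[\ell]}/c$ and $\Lambda=\diag(I,\,I_r\otimes\Gamma)$, with blocks matching those of $F$. Since $G^{[\ell]}\preceq G_0^{[\ell]}\preceq cI$, we have $0\prec\Lambda\preceq I$. Since $\Phi^T\Phi\preceq cI$, we have $Q(G)\succeq F^T\Lambda F$. The matrix $Z=F(F^TF)^{-1/2}$ has orthonormal columns. Eigenvalue interlacing and $\Lambda\preceq I$ give $\det(Z^T\Lambda Z)\ge\det\Lambda$. Therefore
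\[
\det Q(G)\ge\det(F^TF)\det(Z^T\Lambda Z)\ge\det\Lambda=c^{-r\bar m}(\det G^{[\ell]})^r .
\]
Now apply Lemma~\ref{lem:det}.
\end{proof}

\subsection{Covering the parameter plane}

A \emph{net} for $G\succ0$ is a finite set $\cN\subset\R^m$ with two properties. First, $h^TG^{-1}h\le15/16$ for all $h\in\cN$. Second, for every $z\in\R^2$ some $h\in\cN$ satisfies
\begin{equation}\label{eq:cell}
\bigl(h^T\phi_d(z)\bigr)^2\ge\tfrac23\,\phi_d(z)^TG\phi_d(z).
\end{equation}
So the regions \eqref{eq:cell} cover the plane. The first property implies
\begin{equation}\label{eq:update}
\tfrac1{16}G\preceq G-hh^T\preceq G,\qquad \det(G-hh^T)\ge\tfrac1{16}\det G .
\end{equation}
Small nets exist for every $G$, by the tensor power argument of Alon \cite{Al}.

\begin{lem}\label{lem:net}
Let $2^{-b}I\preceq G\preceq G_0$ be rational, with $b\ge1$. A net for $G$ with at most $c_0d^2\log^2(2d)$ elements can be computed in time polynomial in $d$, $b$ and the bit length of $G$. Here $c_0$ is an absolute constant. The entries of the net have $O(b+d)$ bits.
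\end{lem}

\begin{proof}
Start with $\cN=\emptyset$. Use Fact~\ref{f:plane} to look for a rational point $z$ at which \eqref{eq:cell} fails for all $h\in\cN$, and stop if there is none. Otherwise, let $u$ be the unit vector in the direction of $G^{1/2}\phi_d(z)$. Add to $\cN$ a vector $h$ with
\[
\|G^{-1/2}h-0.95u\|\le0.01,
\]
and repeat. Such an $h$ is obtained by rounding $0.95\,G\phi_d(z)/\sqrt{\phi_d(z)^TG\phi_d(z)}$ to $O(b+d)$ bits. It satisfies $h^TG^{-1}h\le0.96^2<15/16$.

It remains to bound the number of rounds. Let $u_i$ and $h_i$ be the vectors of round $i$. For $i<k$, the failure of \eqref{eq:cell} says that $|u_k^TG^{-1/2}h_i|<\sqrt{2/3}$. Thus
\[
|u_i^Tu_k|\le\bigl(\sqrt{2/3}+0.01\bigr)/0.95<7/8 .
\]
Choose an integer $s=O(\log(2d))$ with $(ds+1)^2(7/8)^s<1$. The entries of $(G^{1/2}\phi_d(z))^{\otimes s}$ have degree at most $ds$ in each variable. So all the vectors $u_i^{\otimes s}$ lie in a space of dimension $(ds+1)^2$. Any $(ds+1)^2+1$ of them would have a strictly diagonally dominant Gram matrix, and would be independent. Hence there are at most $(ds+1)^2$ rounds.
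\end{proof}

For $h$ in a net for $G$, let $g=J^Th^{\otimes\ell}$. This is the coefficient vector of the polynomial $(h^T\phi_d)^\ell$. Define the positive semidefinite $n\times n$ matrix
\[
S_h=C\,Q(G-hh^T)^{-1}C^T,\qquad\text{where } C=I_n\otimes g^T .
\]
The next lemma gives an alternative. If $S_h$ has few large eigenvalues, then the null vectors over the region \eqref{eq:cell} lie near a small subspace. If it has many, then replacing $G$ by $G-hh^T$ lowers the potential substantially.

\begin{lem}\label{lem:alt}
\textup{(a)} If $z$ satisfies \eqref{eq:cell}, $M(z)x=0$ and $\|x\|=1$, then $xx^T\preceq2^{-\ell}S_h$.

\textup{(b)} $\det Q(G-hh^T)\cdot\det(I+S_h)\le\det Q(G)$.
\end{lem}

\begin{proof}
Write $Q'=Q(G-hh^T)$. For (a), put $w=x\otimes\phi_t(z)$ and $a=h^T\phi_d(z)$. By \eqref{eq:cell}, $a\ne0$. We have $Cw=a^\ell x$, and $\cM w=0$ by \eqref{eq:mac}. By \eqref{eq:power} and \eqref{eq:cell},
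\[
w^TQ'w=\bigl(\phi_d(z)^TG\phi_d(z)-a^2\bigr)^\ell\le2^{-\ell}a^{2\ell}.
\]
For any $y\in\R^n$, the Cauchy--Schwarz inequality now gives
\[
a^{2\ell}(y^Tx)^2=(y^TCw)^2\le(y^TS_hy)(w^TQ'w)\le2^{-\ell}a^{2\ell}\,y^TS_hy .
\]

For (b), note that $C^TC=I_n\otimes(hh^T)^{[\ell]}$. So \eqref{eq:super} gives $Q'+C^TC\preceq Q(G)$. The left side has determinant $\det Q'\cdot\det(I+S_h)$.
\end{proof}

\subsection{Computing the subspaces}

Put $K=16r\ell^3$, and let $0<\delta\le1/2$.

\medskip
\noindent\textbf{The covering procedure}
\begin{description}
\item[Step 0.] Set $G=G_0$.
\item[Step 1.] Compute a net $\cN$ for $G$ by Lemma~\ref{lem:net}.
\item[Step 2.] For each $h\in\cN$, compute a symmetric tridiagonal $T_h$ and a matrix $X_h$ such that
\[
\|Y_h^TS_hY_h-T_h\|\le1\quad\text{and}\quad\|X_h-Y_h\|\le\delta/2
\]
for some orthogonal $Y_h$. Let $\mathcal I_h=\{i:(T_h)_{ii}>2\}$.
\item[Step 3.] If $|\mathcal I_h|>K$ for some $h$, replace $G$ by $G-hh^T$ for one such $h$ and go to Step 1. Otherwise, for each $h$ with $\mathcal I_h\ne\emptyset$, return the matrix $U_h$ of the columns of $X_h$ indexed by $\mathcal I_h$.
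\end{description}

\begin{thm}\label{thm:cover}
Let $M$ be an admissible pencil of order $n\ge d\ell$ with $\beta$-bit coefficients, and let $2^\ell\ge12n/\delta^2$. The covering procedure stops after $n^\omega(d\ell\beta)^{O(1)}$ bit operations and returns at most $c_0d^2\log^2(2d)$ matrices, with the following properties.
\begin{itemize}
\item[(i)] Each has at most $64\ell^2n/d$ columns, singular values in $[1-\delta,1+\delta]$, and entries of $O(\ell)$ bits.
\item[(ii)] Every unit vector $x$ such that $M(z)x=0$ for some $z\in\R^2$ is $\delta$-covered by one of them.
\end{itemize}
\end{thm}

\begin{proof}
We first bound the number of updates of $G$. Suppose that $|\mathcal I_h|>K$. More than $K/2$ indices in $\mathcal I_h$ have the same parity. The principal submatrix of $T_h$ on these indices is diagonal, with diagonal entries above $2$. By interlacing, $S_h$ has more than $K/2$ eigenvalues above $1$. So $\det(I+S_h)\ge2^{K/2}$. By Lemma~\ref{lem:alt}(b), after $j$ updates,
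\[
\log\det Q(G)\le\log\det Q(G_0)-jK/2 .
\]
On the other hand, \eqref{eq:update} gives $16^{-j}G_0\preceq G\preceq G_0$ and $\det G\ge16^{-j}\det G_0$. So Lemma~\ref{lem:lower} yields
\[
\log\det Q(G)\ge-r\bar m\log c-4jr\ell^3=-r\bar m\log c-jK/4 .
\]
Combining the two inequalities, we obtain
\[
j\le\frac4K\Bigl(n\bar m\log\bigl(4^t+\|\cM\|^2\bigr)+r\bar m\log c\Bigr)=O\bigl(t^3(t+\beta)\bigr).
\]
Here we used $n/K\le t+1$, $\|\cM\|\le4n2^\beta$ and $\log n\le\ell\le t$.

Next we bound the cost of one pass. After $j$ updates, $G\succeq16^{-j}I$. By Lemma~\ref{lem:net}, all net vectors used so far have $O(j+d)$ bits, and hence so does $G$. The matrix $Q(G-hh^T)$ has order $n\bar m$ and entries of $(d\ell\beta)^{O(1)}$ bits. Its least eigenvalue is at least $16^{-(j+1)\ell}$. Fact~\ref{f:la}(a) gives $S_h$ to within $1/2$, and Fact~\ref{f:la}(b) then gives $T_h$ and $X_h$, in $n^\omega(d\ell\beta)^{O(1)}$ bit operations. We may compute $X_h$ to within $\delta/4$ and round its entries to $O(\log(n/\delta))=O(\ell)$ bits. This proves the time bound.

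Since $n\ge t$, we have $r\le4n/t$ and $K\le64\ell^2n/d$. Each $U_h$ is within $\delta/2$ of a matrix with orthonormal columns. This proves (i).

Finally, let $M(z)x=0$ and $\|x\|=1$. Choose $h$ in the last net so that \eqref{eq:cell} holds, and let $y_i$ be the columns of $Y_h$. For $i\notin\mathcal I_h$ we have $y_i^TS_hy_i\le3$. Lemma~\ref{lem:alt}(a) gives
\[
\sum_{i\notin\mathcal I_h}(y_i^Tx)^2\le3n2^{-\ell}\le\delta^2/4 .
\]
Thus $\mathcal I_h\ne\emptyset$, and $x$ is within $\delta/2$ of $\sum_{i\in\mathcal I_h}(y_i^Tx)y_i$. Replacing each $y_i$ by the corresponding column of $X_h$ moves this vector by at most $\delta/2$. This proves (ii).
\end{proof}

\begin{rem}
The power $d^2$ cannot be lowered. Take the admissible pencil $\diag((\mu-a_i)(\eta-a_i))$ with $a_i=\tau_i+pi$. For $i\ne j$, the unit vector $x$ with $x_i=x_j=1/\sqrt2$ is a null vector at $(a_i,a_j)$. Let $P$ be an orthogonal projector of rank at most $K$ with $\|x-Px\|\le1/5$. Then $P_{ii}\ge(Px)_i^2>1/4$, and likewise $P_{jj}>1/4$. At most $4K$ diagonal entries of $P$ exceed $1/4$. So at least $n(n-1)/(16K^2)=\Omega(d^2/\ell^4)$ subspaces of dimension at most $K$ are needed.
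\end{rem}

\section{A subspace branching algorithm}

We now turn Theorem~\ref{thm:cover} into a branching rule, state the global algorithm, and bound its complexity.

Consider an $R$-bounded instance of order $n$, let $0<\epsilon<1$, and put $L=\log(2nR/\epsilon)$. We assume that $\epsilon$ and the entries of the data have $O(L)$ bits. This loses no generality. By Lemma~\ref{lem:pert}, longer inputs may be truncated at the price of changing $R$ and $\epsilon$ by constant factors.

The following parameters stay fixed throughout the recursion. Put $\rho=2R$ and $H=\lceil\log n\rceil+1$. Let $\sigma$ and then $\delta$ be the largest powers of two such that
\[
\sigma\le\frac{\epsilon}{2H},\qquad \delta\le\frac{\sigma}{1000\rho^9},
\]
and put $\ell=\lceil\log(12n/\delta^2)\rceil=O(L)$. Let $d$ be the least power of two such that
\begin{equation}\label{eq:d}
d\ge128\ell^2\qquad\text{and}\qquad c_0d^2\log^2(2d)\left(\frac{64\ell^2}{d}\right)^{\omega}\le\frac12 .
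\end{equation}
Since $\omega>2$, we have $d=L^{O(1)}$. Finally, put $t=d\ell$ and choose a prime $p$ with $t<p\le2t$.

\begin{thm}\label{thm:reduce}
Let $\cA$ be a $\rho$-bounded instance of order $k$, where $t\le k\le n$, and let $|\gamma|\le\rho^2$. Suppose that $\gamma$ and the entries of $\cA$ have $O(L^2)$ bits. In $k^\omega L^{O(1)}$ bit operations, one can compute a family $\mathcal U$ of at most $c_0d^2\log^2(2d)$ matrices with the following properties.
\begin{itemize}
\item[(i)] Each $U\in\mathcal U$ has $k$ rows, at most $64\ell^2k/d$ columns, singular values in $[1-\delta,1+\delta]$, and entries of $O(L)$ bits.
\item[(ii)] If $v(\cA)\ge\gamma$, then $v(\cA_U)\ge\gamma-\sigma$ for some $U\in\mathcal U$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\cA_1=(B,W,D-(\gamma-\sigma/2)V,V)$, so that $f_{\cA_1}=f_\cA-\gamma+\sigma/2$. Let $N$ be the least power of two with $N\ge np/\delta$, and put $\Theta=\diag(\tau_1,\dots,\tau_k)$. Move each entry of the four matrices of $\cA_1$ by at most $p/N$, preserving symmetry, to obtain $\cA_2=(B_2,W_2,D_2,V_2)$ such that the following matrices are integral and satisfy
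\[
ND_2\equiv\Theta^2,\qquad NV_2\equiv NB_2\equiv-\Theta,\qquad NW_2\equiv-I\pmod p .
\]
Then the pencil
\[
M(\mu,\eta)=N\bigl(D_2+\mu V_2+\eta(B_2-\mu W_2)\bigr)
\]
is admissible, with coefficients of $O(L)$ bits. Let $\mathcal U$ be the output of the covering procedure for $M$. Theorem~\ref{thm:cover}, with $k$ in place of $n$, gives the cost, the size of $\mathcal U$, and (i).

To prove (ii), note that each matrix has moved by at most $kp/N\le\delta$ in norm. Both $\cA_1$ and $\cA_2$ are $3\rho^3$-bounded. So Lemma~\ref{lem:pert} gives
\[
|f_{\cA_1}-f_{\cA_2}|\le108\rho^9\delta\le\sigma/8 .
\]
Suppose that $v(\cA)\ge\gamma$. Then $v(\cA_2)\ge0$. By Lemma~\ref{lem:null}, there is a unit vector $x$ with $f_{\cA_2}(x)\ge0$ and $M(z)x=0$ for some $z\in\R^2$. It satisfies $f_\cA(x)\ge\gamma-5\sigma/8$.

By Theorem~\ref{thm:cover}, $x$ is $\delta$-covered by some $U\in\mathcal U$. Let $x'$ be the normalized projection of $x$ on the range of $U$. Then $\|x-x'\|\le2\delta$, and Lemma~\ref{lem:pert} gives
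\[
v(\cA_U)\ge f_\cA(x')\ge f_\cA(x)-16\rho^4\delta\ge\gamma-\sigma .\qedhere
\]
\end{proof}

We apply this reduction recursively to test a level $\gamma$.

\medskip
\noindent\textbf{The procedure} ${\rm Search}(\cA,\gamma)$
\begin{description}
\item[Step 1.] If $\cA$ has order less than $t$, return the vector given by Lemma~\ref{lem:base} with bound $\rho$ and tolerance $\sigma$.
\item[Step 2.] Otherwise, compute $\mathcal U$ by Theorem~\ref{thm:reduce}. For each $U\in\mathcal U$, let $y_U={\rm Search}(\cA_U,\gamma-\sigma)$.
\item[Step 3.] Among $(1,0,\dots,0)^T$ and the vectors $Uy_U$, return one with the largest value of $f_\cA$.
\end{description}

The level is then located by bisection.

\medskip
\noindent\textbf{The subspace branching algorithm}
\begin{description}
\item[Step 0.] Set $LB=-2R^2$, $UB=2R^2$ and $x^*=(1,0,\dots,0)^T$.
\item[Step 1.] Put $\gamma=(LB+UB)/2$ and $x={\rm Search}(\cA,\gamma)$.
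\item[Step 2.] If $f_\cA(x)\ge\gamma-\epsilon/2$, set $LB=\gamma$ and $x^*=x$. Otherwise, set $UB=\gamma$.
\item[Step 3.] If $UB-LB\le\epsilon/2$, return $x^*$. Otherwise, go to Step 1.
\end{description}

\begin{thm}\label{thm:main}
For every $R$-bounded instance $\cA$ of order $n$, the subspace branching algorithm stops after at most $\lceil\log(8R^2/\epsilon)\rceil$ iterations and returns a nonzero rational vector $x^*$ with
\[
f_\cA(x^*)\ge v(\cA)-\epsilon .
\]
It is deterministic and uses $O\bigl(n^\omega\log^{c_1}(2nR/\epsilon)\bigr)$ bit operations in total, where $c_1$ and the implied constant depend only on $\omega$.
\end{thm}

\begin{proof}
Consider one call ${\rm Search}(\cA,\gamma)$ with $|\gamma|\le2R^2$. We first check that Theorem~\ref{thm:reduce} applies throughout its recursion tree. By \eqref{eq:d}, the order at least halves from a node to a child. So every node has depth $j\le H-1$. Its instance is $\cA_P$, where $P$ is a product of $j$ matrices from Theorem~\ref{thm:reduce}. Since $\delta\le1/(4H)$,
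\[
\tfrac12I\preceq(1-\delta)^{2j}I\preceq P^TP\preceq(1+\delta)^{2j}I\preceq2I .
\]
Thus $\cA_P$ is $\rho$-bounded. Its entries have $O((j+1)L)=O(L^2)$ bits, and its level satisfies $|\gamma-j\sigma|\le2R^2+1\le\rho^2$.

Suppose that $v(\cA)\ge\gamma$. By Theorem~\ref{thm:reduce}(ii), some leaf, at a depth $j\le H-1$, has optimal value at least $\gamma-j\sigma$. This leaf returns a vector of value at least $\gamma-H\sigma\ge\gamma-\epsilon/2$. Values do not decrease on the way back to the root. Hence
\begin{equation}\label{eq:test}
v(\cA)\ge\gamma\quad\Longrightarrow\quad f_\cA\bigl({\rm Search}(\cA,\gamma)\bigr)\ge\gamma-\epsilon/2 .
\end{equation}

Since $|f_\cA|\le2R^2$, the inequalities $f_\cA(x^*)\ge LB-\epsilon/2$ and $v(\cA)\le UB$ hold after Step 0. By \eqref{eq:test}, Step 2 preserves them. The gap $UB-LB$ starts at $4R^2$ and halves in each iteration, which gives the iteration bound. At termination,
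\[
f_\cA(x^*)\ge LB-\epsilon/2\ge UB-\epsilon\ge v(\cA)-\epsilon .
\]

It remains to bound the cost of one search. A leaf has order less than $t=L^{O(1)}$. By Lemma~\ref{lem:base}, it costs $L^{O(1)}$ bit operations, and so returns a vector of $L^{O(1)}$ bits. An inner node of order $k$ has $L^{O(1)}$ children. Computing $\mathcal U$, forming the instances $\cA_U$ exactly, and comparing the vectors $Uy_U$ take $k^\omega L^{O(1)}$ bit operations. By \eqref{eq:d}, the orders $k_U$ of its children satisfy
\[
\sum_{U\in\mathcal U}k_U^\omega\le c_0d^2\log^2(2d)\left(\frac{64\ell^2k}{d}\right)^\omega\le\frac{k^\omega}2 .
\]
So the sum of $k^\omega$ over all nodes of the tree is at most $2n^\omega$, and one search costs $n^\omega L^{O(1)}$ bit operations. There are $O(L)$ searches, and the theorem follows.
\end{proof}

\begin{rem}
Let $V=I$ and $\mu^*=x^{*T}Bx^*/x^{*T}Wx^*$. The vector $x^*/\|x^*\|$ is feasible in the definition of $q(\mu^*)$, so $q(\mu^*)\ge f_\cA(x^*)\ge v(\cA)-\epsilon$. The optimal value of $({\rm P}_1)$ is $v(\cA)$. Thus $\mu^*$ is an $\epsilon$-approximate solution of $({\rm P}_1)$ in the sense of \cite[Theorem 3]{WWX}.
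\end{rem}

\section{Conclusions}

We have shown that (SRQ) can be solved globally to accuracy $\epsilon$ in $n^\omega\log^{O(1)}(nR/\epsilon)$ bit operations. This removes the power of $1/\epsilon$ from the bounds of \cite{WWX,XWW,WX}, and replaces the unspecified power of $n$ in the algebraic approach by $n^\omega$. A smaller power of $n$ would also speed up the high-accuracy computation of the largest eigenvalue of a dense symmetric matrix, which is the case $B=0$, $V=I$.

The result is asymptotic. The exponent of the logarithm is large, and the algorithm has not been implemented. For sparse data and low accuracy, the linear-time bound of \cite{WX} can be smaller than ours.

\end{document}
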